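\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,bm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\textnormal{wt}}
\newcommand{\wtH}{\textnormal{wt}_\textnormal{H}}
\newcommand{\RGV}{R_{\textnormal{GV}}}
\newcommand{\RR}{\mathcal{L}}
\newcommand{\Vladut}{Vl\u{a}du\c{t}}
\allowdisplaybreaks

\begin{document}

\title{Weighted-Hamming Codes Can Beat the Gilbert--Varshamov Bound over $\F_9$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted-Hamming metric models independent parallel $q$-ary symmetric channels, and random linear codes attain its Gilbert--Varshamov (GV) bound.
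In the Hamming metric, the Tsfasman--\Vladut--Zink bound needs $q\geq49$ to exceed the GV bound.
We show that, with unequal scaling factors, nine field elements suffice.
For five blocks of equal length with factors $1,2,3,4,5$, there are arbitrarily long linear codes over $\F_9$ that are exponentially larger than the GV bound, on an interval of relative distances.
The same holds for two equal blocks with factors $1,2$ over every non-prime field of size $q\geq16$, $q\neq27$.
For square $q\geq256$, it holds for all fixed scaling factors and block proportions.
For suitable channels and rates, the codes also beat Gallager's expurgated error exponent.
The construction is randomized and uses local expansions on algebraic curves.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a codeword is spread over several channels of different quality, an error on a reliable channel should count for more than an error on a noisy one.
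The weighted-Hamming metric does this by giving each block of coordinates its own scaling factor.
Perfect codes for particular factors appear in \cite{BS13,Moon18}.
Bitzer, Ravagnani, and Weger \cite{BRW24} related the metric to parallel $q$-ary symmetric channels, established the basic bounds, and proved that random linear codes attain the asymptotic Gilbert--Varshamov (GV) bound.
Their later work \cite{BRW26} treats the error-correction capability and generalized concatenation.
These papers leave open whether random codes are asymptotically optimal.

For a single channel, this is a classical question.
Tsfasman, \Vladut, and Zink (TVZ) \cite{TVZ82} showed that algebraic geometry codes exceed the GV bound when $q\geq49$ is a square.
The towers of \cite{BBGS15} extend this to non-prime $q\geq49$ other than $125$.
Over small fields, the known gains are polynomial in the length; see, e.g., \cite{JV04,Sag26}.
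To our knowledge, no exponential gain was known for any $q\leq32$, either in the Hamming metric or for any choice of scaling factors.

We prove that linear codes beat the asymptotic GV bound of \cite{BRW24}, on an interval of relative distances and along an infinite sequence of lengths, in the following cases:
\begin{itemize}
\item $q=9$, five equal blocks, and factors $(1,2,3,4,5)$;
\item non-prime $q\geq16$ with $q\neq27$, two equal blocks, and factors $(1,2)$, the main example of \cite{BRW24};
\item square $q\geq256$, any fixed number of blocks, and arbitrary fixed factors and block proportions.
\end{itemize}

The idea is to take coordinates from \emph{different} channels and read them, most reliable first, as successive Taylor coefficients of a function at \emph{one} point of a curve.
A typical vector at the GV distance is mostly zero on the reliable channels.
It therefore prescribes zeros of high order, and in total it may prescribe more zeros than a nonzero function in the code can have.
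The curve excludes these typical vectors, and randomization excludes the far fewer atypical ones.
The loss caused by the genus is paid once per point, rather than once per coordinate.

The ingredients have separate histories.
Codes from local expansions go back to work on digital sequences \cite{NX96} and the ordered metric \cite{RT97}; see \cite{LLZFT26} for a recent account.
Xing \cite{Xing03} used derivatives to improve the TVZ bound with nonlinear codes.
Averaging over divisor classes is due to \Vladut{} \cite{Vla87}, see also \cite{Xing05}; this is the closest earlier argument.
Randomizing each position independently follows Thommesen \cite{Tho83}.
What we add is the matching of Taylor coefficients to channels, and the analysis showing that it lowers the required field size.

Section~\ref{sec:metric} fixes the notation and puts the GV bound in parametric form.
Section~\ref{sec:bounds} states a general lower bound and derives the three cases above from it.
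Section~\ref{sec:codes} constructs the codes, proves the bound, and estimates their error probability.
Section~\ref{sec:conc} lists what remains open.

\section{The Weighted-Hamming Metric}\label{sec:metric}

We work in the asymptotic setting of \cite{BRW24}.
Fix positive integers $\bm\lambda=(\lambda_1,\ldots,\lambda_m)$ and positive proportions $\bm\alpha=(\alpha_1,\ldots,\alpha_m)$ that sum to one.
Block $\ell$ has length $n_\ell=\lfloor\alpha_\ell n\rceil$, and $n$ tends to infinity.
Put $M=\sum_\ell\lambda_\ell n_\ell$ and $\bar\lambda=\sum_\ell\alpha_\ell\lambda_\ell$, so that $M=\bar\lambda n+O(1)$.

\begin{definition}[Weight and asymptotic rate]
The \emph{weighted-Hamming weight} of $\mathbf c=(\mathbf c_1,\ldots,\mathbf c_m)$, with $\mathbf c_\ell\in\F_q^{n_\ell}$, is
\[
\wt(\mathbf c)=\sum_{\ell=1}^m\lambda_\ell\,\wtH(\mathbf c_\ell).
\]
Let $k(n,\delta)$ be the largest dimension of a linear code whose nonzero words all have weight at least $\delta M$.
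We set
\[
R_q(\delta)=\limsup_{n\to\infty}k(n,\delta)/n.
\]
\end{definition}

Let $\mathcal B(r)$ be the set of vectors of weight at most $r$.
The GV bound \cite{BRW24} states that
\[
R_q(\delta)\geq\RGV(\delta)\coloneqq1-\lim_{n\to\infty}\tfrac1n\log_q\lvert\mathcal B(\delta M)\rvert .
\]
To evaluate it, define for $z\in(0,1)$
\begin{gather*}
Z_\ell=1+(q-1)z^{\lambda_\ell},\qquad u_\ell=1/Z_\ell,\qquad p_\ell=1-u_\ell,\\
\delta(z)=\frac1{\bar\lambda}\sum_{\ell}\alpha_\ell\lambda_\ell p_\ell .
\end{gather*}
The map $z\mapsto\delta(z)$ is an increasing homeomorphism from $(0,1)$ onto $(0,1-1/q)$.
We write $H_q$ for the $q$-ary entropy function.
Substituting $p_\ell$ gives
\begin{equation}\label{eq:entropy}
H_q(p_\ell)=\log_qZ_\ell-\lambda_\ell p_\ell\log_qz .
\end{equation}
The next lemma is the standard volume estimate.

\begin{lemma}\label{lem:gv}
For $0<\delta<1-1/q$ and $z\in(0,1)$,
\begin{equation}\label{eq:gv}
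\RGV(\delta)\geq1-\sum_\ell\alpha_\ell\log_qZ_\ell+\bar\lambda\delta\log_qz .
\end{equation}
If $\delta=\delta(z)$, both sides equal $1-\sum_\ell\alpha_\ell H_q(p_\ell)$.
In particular, $\RGV$ is continuous on $(0,1-1/q)$.
\end{lemma}
\begin{proof}
We have $z^{r}\lvert\mathcal B(r)\rvert\leq\sum_{\mathbf x}z^{\wt(\mathbf x)}=\prod_\ell Z_\ell^{n_\ell}$, which gives \eqref{eq:gv}.
If $\delta=\delta(z)$, the ball contains all vectors with $w_\ell$ nonzero entries in block $\ell$, for suitable $w_\ell=p_\ell n_\ell+O(1)$.
Hence $\RGV(\delta)\leq1-\sum_\ell\alpha_\ell H_q(p_\ell)$.
By \eqref{eq:entropy}, this is the right-hand side of \eqref{eq:gv}.
\end{proof}

Ihara's constant $A(q)$ is the upper limit, as $g\to\infty$, of the number of rational places divided by the genus $g$, over all function fields with full constant field $\F_q$.
We use two known estimates.
If $q$ is a square, then \cite{Iha81,TVZ82,GS95}
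\begin{equation}\label{eq:square}
A(q)\geq\sqrt q-1 .
\end{equation}
If $q=r^{2e+1}$ with $r$ prime and $e\geq1$, then \cite{BBGS15}
\begin{equation}\label{eq:odd}
A(q)\geq2\left(\frac1{r^e-1}+\frac1{r^{e+1}-1}\right)^{-1}.
\end{equation}

\section{Bounds}\label{sec:bounds}

We first record which coordinates will share a point of the curve, and in which order.

\begin{definition}[Stacks and layouts]
A \emph{stack} is a sequence $\sigma=(\sigma_1,\ldots,\sigma_J)$ of block indices, with $J\geq1$ and repetitions allowed.
A \emph{layout} is a family of numbers $\beta_\sigma\geq0$, only finitely many of them nonzero, such that
\[
\sum_\sigma\beta_\sigma\,\lvert\{j\mid\sigma_j=\ell\}\rvert=\alpha_\ell\quad\text{for all }\ell .
\]
We write $b=\sum_\sigma\beta_\sigma$.
\end{definition}

For a power series $X=\sum_{j\geq1}X_jt^{j-1}\in\F_q[[t]]$, let $v(X)$ be its order of vanishing.
Let $w_\sigma(X)$ be the sum of the $\lambda_{\sigma_j}$ over all $j\leq J$ with $X_j\neq0$.
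For $X$ with independent uniform coefficients and $y\in(0,1]$, define
\[
\Phi_\sigma(z,y)=\E\big[z^{w_\sigma(X)}y^{v(X)}\big].
\]
Splitting according to $v(X)$ gives
\[
\Phi_\sigma(z,y)=\frac{q-1}{q^J}\Bigg(\sum_{j=1}^Jy^{j-1}z^{\lambda_{\sigma_j}}\prod_{i>j}Z_{\sigma_i}+\frac{y^J}{q-y}\Bigg).
\]
All our results follow from the next bound, which is proved in Section~\ref{sec:codes}.

\begin{theorem}[TVZ-like bound]\label{thm:main}
Let $0<A\leq A(q)$ and $0<\delta<1-1/q$.
For every layout, every $z\in(0,1)$, and every $\mu\geq0$, we have $R_q(\delta)\geq B(\delta,z,\mu)$, where
\begin{multline*}
B(\delta,z,\mu)=\frac1{1+\mu}\bigg(\bar\lambda\delta\log_qz-\frac{\mu b}{A}\\
-\sum_\sigma\beta_\sigma\log_q\Phi_\sigma(z,q^{-\mu})\bigg).
\end{multline*}
\end{theorem}

The choice $\mu=0$ gives back the GV bound, so an improvement can be detected by a derivative.
Define
\begin{align*}
V_\sigma&=\sum_{j=1}^Ju_{\sigma_1}\cdots u_{\sigma_j}+\frac{u_{\sigma_1}\cdots u_{\sigma_J}}{q-1},\\
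\gamma_\sigma(z)&=V_\sigma-\sum_{j=1}^J\big(1-H_q(p_{\sigma_j})\big).
\end{align*}
We call $\gamma_\sigma(z)$ the \emph{gain} of the stack.

\begin{theorem}\label{thm:criterion}
Let $0<A\leq A(q)$.
Suppose that a layout and some $z\in(0,1)$ satisfy
\begin{equation}\label{eq:criterion}
\sum_\sigma\beta_\sigma\left(\gamma_\sigma(z)-\frac1A\right)>0 .
\end{equation}
Then there is $\mu>0$ such that
\[
R_q(\delta)\geq B(\delta,z,\mu)>\RGV(\delta)
\]
for all $\delta$ in an open interval around $\delta(z)$.
\end{theorem}
\begin{proof}
Write $B(\mu)=B(\delta(z),z,\mu)$.
Since $\Phi_\sigma(z,1)=\prod_j(Z_{\sigma_j}/q)$, Lemma~\ref{lem:gv} gives
\[
B(0)=\RGV(\delta(z))=\sum_\sigma\beta_\sigma\sum_j\big(1-H_q(p_{\sigma_j})\big).
\]
Moreover,
\[
-\frac{d}{d\mu}\log_q\Phi_\sigma(z,q^{-\mu})\Big|_{\mu=0}=\frac{\E[v(X)z^{w_\sigma(X)}]}{\E[z^{w_\sigma(X)}]} .
\]
This is the mean of $v(X)$ after the uniform distribution is reweighted by $z^{w_\sigma(X)}$.
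Under the new distribution the coefficients remain independent.
The coefficient $X_j$ vanishes with probability $u_{\sigma_j}$ for $j\leq J$, and with probability $1/q$ for $j>J$.
Summing $\Pr[v(X)\geq j]$ over $j\geq1$ shows that the mean is $V_\sigma$.
Therefore
\[
B'(0)=\sum_\sigma\beta_\sigma V_\sigma-\frac bA-B(0),
\]
which is the left-hand side of \eqref{eq:criterion}.
Thus $B(\mu)>B(0)$ for some $\mu>0$.
With $z$ and $\mu$ fixed, the strict inequality extends to nearby $\delta$ by continuity.
\end{proof}

\begin{example}\label{ex:hamming}
Let $m=1$ and use stacks of length one.
Condition \eqref{eq:criterion} becomes
\[
H_q(\delta)+\frac{q}{q-1}(1-\delta)>1+\frac1A ,
\]
as for \Vladut's bound \cite{Vla87}.
The largest gain is $\log_q(q^{1/(q-1)}+1-1/q)$.
It is about $0.231$ for $q=25$ and $0.360$ for $q=9$, below the required $1/4$ and $1/2$.
\end{example}

Stacks that combine different channels close this gap.

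\begin{theorem}[Small fields]\label{thm:small}
Let all blocks have the same length.
Assume that either
\begin{itemize}
\item[(a)] $q=9$ and $\bm\lambda=(1,2,3,4,5)$, or
\item[(b)] $q\geq16$ is a non-prime prime power, $q\neq27$, and $\bm\lambda=(1,2)$.
\end{itemize}
Then $R_q(\delta)>\RGV(\delta)$ on a nonempty open interval.
In case (a), the interval contains $\delta=288/2365\approx0.122$.
\end{theorem}
\begin{proof}
Use the single stack $\sigma=(m,m-1,\ldots,1)$, with $\beta_\sigma=1/m$.
By Theorem~\ref{thm:criterion}, it suffices to find $z$ with $\gamma_\sigma(z)>1/A$, where $A$ is the lower bound in \eqref{eq:square} or \eqref{eq:odd}.
Put $\Pi=\prod_\ell Z_\ell$ and $W=\sum_\ell\lambda_\ell p_\ell$.
By \eqref{eq:entropy},
\begin{equation}\label{eq:gain}
\gamma_\sigma(z)=V_\sigma-m+\log_q\Pi+W\log_q(1/z).
\end{equation}

For (a), take $z=1/4$. Then
\begin{gather*}
(u_1,\ldots,u_5)=\left(\tfrac13,\tfrac23,\tfrac89,\tfrac{32}{33},\tfrac{128}{129}\right),\\
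\Pi=\frac{344817}{65536},\qquad W=\frac{864}{473},\qquad V_\sigma=\frac{413056}{114939}.
\end{gather*}
We have $V_\sigma>3.5936$, $\ln\Pi>1.6604$, $W\ln4>2.5322$, and $\ln9<2.1973$.
Hence
\[
\gamma_\sigma(z)>3.5936-5+\frac{4.1926}{2.1973}>0.5016>\frac12=\frac1A .
\]
The relative distance is $\delta(z)=W/15=288/2365$.

For (b), Table~\ref{tab:gain} evaluates \eqref{eq:gain} for $q\in\{16,25,32,125\}$.
All remaining $q$ are at least $49$.
For these, put $s=\sqrt{q-1}$ and $z=1/s$.
Then $u_2=1/2$ and $u\coloneqq u_1=1/(1+s)\leq q^{-1/2}$.
Let $h$ be the binary entropy in nats.
From $H_q(p)\ln q\geq h(p)+p\ln q-p/s^2$ and $V_\sigma\geq(1+u)/2$, we get
\[
\gamma_\sigma(z)\ln q\geq\ln2+h(u)-\frac u2\ln q-\frac{3}{2s^2}.
\]
Further, $h(u)\geq\frac u2\ln q+u(1-u)$.
Since $s\geq3$,
\[
u(1-u)=\frac{s}{(1+s)^2}\geq\frac1{2s}\geq\frac3{2s^2}.
\]
Thus $\gamma_\sigma(z)\geq\log_q2$, and it remains to check that $A>\log_2q$.

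For squares $q\geq49$, this follows from \eqref{eq:square}.
For $q=128,243,343$, the bound \eqref{eq:odd} exceeds $9>\log_2q$.
All other non-squares in question have $q\geq512$.
For them, \eqref{eq:odd} gives $A\geq\frac43(q^{1/3}-1)>\log_2q$.
\end{proof}

\begin{table}[t]
\centering
\caption{Gains for $\bm\lambda=(1,2)$ and $\sigma=(2,1)$, rounded.}
\label{tab:gain}
\begin{tabular}{@{}rcrcccc@{}}
\toprule
$q$ & $z$ & \multicolumn{1}{c}{$\Pi$} & $W$ & $V_\sigma$ & $\gamma_\sigma(z)$ & $1/A$\\
\midrule
16 & $1/8$ & 3.54883 & 1.03192 & 1.11070 & 0.3415 & $1/3$\\
25 & $1/8$ & 5.50000 & 1.29545 & 0.91667 & 0.2832 & $1/4$\\
32 & $1/8$ & 7.23633 & 1.44750 & 0.81633 & 0.2559 & $5/21$\\
125 & $1/16$ & 12.98828 & 1.53835 & 0.75130 & 0.1657 & $7/48$\\
\bottomrule
\end{tabular}
\end{table}

The improvement in code size is exponential, but the improvement in rate is numerically small, particularly for $q=9$.

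\begin{example}
Let $q=25$, $\bm\lambda=(1,2)$, $n_1=n_2$, and $\delta=19/44$.
Then $\RGV(\delta)<0.3168$.
Theorem~\ref{thm:main}, with $\sigma=(2,1)$, $A=4$, $z=2/25$, and $q^{-\mu}=1/2$, gives $R_q(\delta)>0.318$.
\end{example}

We turn to arbitrary scaling factors.
Ordinary evaluation codes lose $1/A$ on every coordinate.
If the factors are widely spread, however, then at any given $z$ most blocks are almost noiseless or almost uniform, and contribute too little gain to pay for this.
We place such blocks in long stacks and find a suitable $z$ by averaging.
The resulting field size does not depend on $m$, $\bm\lambda$, or $\bm\alpha$.

\begin{theorem}[Arbitrary scaling factors]\label{thm:all}
Let $q\geq256$ be a square prime power.
For every $m$, $\bm\lambda$, and $\bm\alpha$, there is a nonempty open interval on which $R_q(\delta)>\RGV(\delta)$.
\end{theorem}
\begin{proof}
Let $A=\sqrt q-1\geq15$.
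For $x>0$, put
\[
u=\frac1{1+(q-1)e^{-x}},\qquad p=1-u .
\]
Then $u$ increases from $1/q$ to $1$, and $dx=du/(u(1-u))$.
Define
\[
\psi_J(x)=H_q(p)-1+\frac1J\sum_{j=1}^Ju^j-\frac1{JA}.
\]
If $z=e^{-\theta}$ and $\sigma=(\ell,\ldots,\ell)$ has length $J$, then $\gamma_\sigma(z)-1/A\geq J\psi_J(\theta\lambda_\ell)$.
Taking one such stack for each block, with length $J_\ell$ and $\beta_\sigma=\alpha_\ell/J_\ell$, gives a layout.
By Theorem~\ref{thm:criterion}, it therefore suffices to find $\theta>0$ with
\begin{equation}\label{eq:goal}
\sum_\ell\alpha_\ell\sup_J\psi_J(\theta\lambda_\ell)>0 .
\end{equation}

From $u^j\geq1-jp$, we obtain
\[
\psi_J(x)\geq H_q(p)-p-\frac{(J-1)p}2-\frac1{JA}.
\]
Also, $\psi_J(x)\to H_q(p)-p-u$ as $J\to\infty$.
Choosing $J\to\infty$, $J=1$, and $J=2^i$, respectively, shows that
\[
\sup_J\psi_J(x)\geq\varphi(x)\coloneqq H_q(p)-p-\eta(x),
\]
where
\[
\eta(x)=\begin{cases}
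u & \text{if }u<1/A,\\
1/A & \text{if }1/A\leq u<1-1/A,\\
\frac{(2^i-1)p}{2}+\frac1{2^iA} & \text{if }4^{-i}<Ap\leq4^{1-i},\ i\geq1 .
\end{cases}
\]
We claim that $\varphi$ is integrable and $\int_0^\infty\varphi\,dx>0$.
This implies \eqref{eq:goal} for some $\theta$, because
\[
\int_0^\infty\sum_\ell\alpha_\ell\varphi(\theta\lambda_\ell)\,d\theta=\Big(\sum_\ell\frac{\alpha_\ell}{\lambda_\ell}\Big)\int_0^\infty\varphi\,dx .
\]

To prove the claim, note that $H_q(p)\ln q=xp-\ln u$ and $\frac{d}{dx}\ln u=p$.
Hence $\int_0^\infty p\,dx=\ln q$, and integration by parts gives
\[
\int_0^\infty xp\,dx=-\int_0^\infty\ln u\,dx=\frac{\ln^2q}2+I_q,
\]
with $I_q=\int_{1/q}^1\frac{-\ln u}{1-u}\,du$.
Since $I_q\geq I_{256}\geq\frac{\pi^2}6-\frac{1+\ln256}{255}$,
\begin{equation}\label{eq:plus}
\ln q\int_0^\infty\big(H_q(p)-p\big)\,dx=2I_q>3.238 .
\end{equation}

Next we integrate $\eta$.
The first range contributes $\ln\frac A{A-1}-\ln\frac q{q-1}$, and the second contributes $\frac2A\ln(A-1)$.
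On the third range, $\eta\leq1/A$ and $\lvert dx\rvert=\frac{dp}p+\frac{dp}{1-p}$.
Its contribution is therefore at most $\frac1A\ln\frac A{A-1}$ plus
\[
\sum_{i\geq1}\left(\frac{2^i-1}2\cdot\frac{3\cdot4^{-i}}A+\frac{\ln4}{2^iA}\right)=\frac{1+\ln4}A .
\]
In total,
\begin{multline*}
\int_0^\infty\eta\,dx\leq\frac{A+1}A\ln\frac A{A-1}-\ln\frac q{q-1}\\
+\frac{2\ln(A-1)+1+\ln4}A .
\end{multline*}
For $q=256$, the right-hand side is less than $0.5807$, so $\ln q\int\eta\,dx<3.23$.
For $A\geq16$, we use $(A+1)\ln\frac A{A-1}\leq\frac{A+1}{A-1}\leq\frac{17}{15}$ to get
\[
\ln q\int_0^\infty\eta\,dx\leq\frac{2\ln(A+1)}{\sqrt A}\cdot\frac{2\ln A+3.52}{\sqrt A}.
\]
Both factors decrease for $A\geq16$, and their product is less than $3.22$ at $A=16$.
Comparing with \eqref{eq:plus} proves the claim.
\end{proof}

\section{Code Construction}\label{sec:codes}

We now construct the codes behind Theorem~\ref{thm:main}.
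Standard facts on function fields can be found in \cite[Chapters~1, 4, and~5]{Sti09}.
For a divisor $G$, let $\RR(G)$ be its Riemann--Roch space.

\begin{construction}\label{con:code}
Let $F/\F_q$ be a function field of genus $g$ and class number $h_F$, and let $T\geq0$ be an integer.
Take distinct rational places $P_1,\ldots,P_N$ with local parameters $t_1,\ldots,t_N$.
Assign a stack $\sigma(i)$ to each $P_i$, and assign to its $j$-th entry a coordinate of block $\sigma(i)_j$, using no coordinate twice.
In each of the $h_F$ divisor classes of degree $T$, fix a representative whose support avoids all $P_i$.
Choose, independently and uniformly,
\begin{itemize}
\item one of these representatives, $G$, and
\item a unit $a_i\in\F_q[[t_i]]^*$ for each $i$.
\end{itemize}
For $f\in\RR(G)$, define $\mathbf c(f)$ by writing the coefficient of $t_i^{j-1}$ in $a_if$ into the coordinate assigned to the $j$-th entry of $\sigma(i)$.
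Unused coordinates are set to zero.
The code is $\mathcal C=\{\mathbf c(f)\mid f\in\RR(G)\}$.
\end{construction}

The representatives exist by weak approximation.
The map $f\mapsto\mathbf c(f)$ is linear and depends on finitely many coefficients of each $a_i$.
For $y=1$, the next lemma bounds the average weight enumerator by that of a random code, up to a factor $O(N)$.
Taking $y<1$ exploits the limited number of zeros.

\begin{lemma}\label{lem:enumerator}
Let $N\geq2$ and $g,T\leq CN$.
There is a constant $C'$, depending only on $C$ and $q$, such that for all $z\in(0,1)$ and $y\in(0,1]$,
\[
\E\sum_{f\in\RR(G)\setminus\{0\}}z^{\wt(\mathbf c(f))}\leq C'Nq^{T-g}y^{-T}\prod_{i=1}^N\Phi_{\sigma(i)}(z,y).
\]
\end{lemma}
\begin{proof}
Let $D_s$ be the number of effective divisors of degree $s$ whose support avoids all $P_i$.
Removing $N$ Euler factors from the zeta function of $F$ gives, for $0<\xi<1/q$,
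\begin{equation}\label{eq:zeta}
\sum_{s\geq0}D_s\xi^s=\frac{L(\xi)(1-\xi)^{N-1}}{1-q\xi}.
\end{equation}
Here $L(\xi)=\prod_{j=1}^{2g}(1-\omega_j\xi)$, with $\lvert\omega_j\rvert=\sqrt q$ by the Hasse--Weil theorem.
The functional equation gives $L(1/q)=h_Fq^{-g}$.

Take $\xi=(1-1/N)/q$, so that $1-q\xi=1/N$.
Using $\lvert1-\omega_j/q\rvert\geq1-q^{-1/2}$, we have
\begin{align*}
\lvert1-\omega_j\xi\rvert&\leq\left\lvert1-\frac{\omega_j}q\right\rvert\left(1+\frac1{N(\sqrt q-1)}\right),\\
1-\xi&=\left(1-\frac1q\right)\left(1+\frac1{N(q-1)}\right),\\
\xi^{-s}&\leq q^s4^{s/N}.
\end{align*}
Each term on the left of \eqref{eq:zeta} is at most the right-hand side.
Since $g,T\leq CN$, it follows that for $0\leq s\leq T$,
\begin{equation}\label{eq:divisors}
\frac{(q-1)D_s}{h_F}\leq C'Nq^{s-g}\left(1-\frac1q\right)^N .
\end{equation}

Fix nonnegative integers $\mathbf v=(v_1,\ldots,v_N)$ with sum $\lvert\mathbf v\rvert$.
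Let $S(\mathbf v)$ be the set of nonzero $f\in\RR(G)$ that have order exactly $v_i$ at $P_i$ for every $i$.
The map $f\mapsto(f)+G$ is $(q-1)$-to-one from $\RR(G)\setminus\{0\}$ onto the effective divisors in the class of $G$.
Hence $S(\mathbf v)$ is empty if $\lvert\mathbf v\rvert>T$.
Otherwise, averaging over all classes and applying \eqref{eq:divisors} yields
\[
\E\lvert S(\mathbf v)\rvert=\frac{(q-1)D_{T-\lvert\mathbf v\rvert}}{h_F}\leq C'Nq^{T-g}\prod_{i=1}^N\pi(v_i).
\]
Here $\pi(j)=(1-1/q)q^{-j}$ is the probability that a uniform power series $X$ has order $j$.

For fixed $G$ and $f\in S(\mathbf v)$, the series $a_if$ are independent, and $a_if$ is uniform among the series of order $v_i$.
The expectation in the lemma is therefore at most
\[
C'Nq^{T-g}\sum_{\lvert\mathbf v\rvert\leq T}\prod_{i=1}^N\pi(v_i)\,\E\big[z^{w_{\sigma(i)}(X)}\mid v(X)=v_i\big].
\]
Multiply each term by $y^{\lvert\mathbf v\rvert-T}\geq1$ and extend the sum to all $\mathbf v$.
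The sum then factors as $y^{-T}\prod_i\Phi_{\sigma(i)}(z,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $B=B(\delta,z,\mu)$.
We may assume $B>0$ and fix $R$ with $0<R<B$.
Take a sequence of function fields of genus $g\to\infty$ with $N'$ rational places, where $N'/g\to A(q)$.
For each, put $n=\lfloor N'/b\rfloor$.
Then $g\leq bn/A+o(n)$.

Apply Construction~\ref{con:code} with $\lfloor\beta_\sigma n\rfloor$ stacks of each type $\sigma$.
This uses $N=bn+O(1)$ places, with $N\leq N'$, and at most $n_\ell$ coordinates of block $\ell$.
Choose $T=\lceil Rn\rceil+g-1$.
By Riemann's inequality, $\dim\RR(G)\geq Rn$ for every choice of $G$.

We have $g,T=O(N)$, so Lemma~\ref{lem:enumerator} applies with $y=q^{-\mu}$.
Divide its bound by $z^{\delta M}$ and take $\frac1n\log_q$.
Up to $o(1)$, the result is at most
\begin{multline*}
R+\mu\left(R+\frac bA\right)+\sum_\sigma\beta_\sigma\log_q\Phi_\sigma(z,y)-\bar\lambda\delta\log_qz\\
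=(1+\mu)(R-B)<0 .
\end{multline*}
Thus there is $\varepsilon>0$ such that, for all large $n$ in the sequence, some choice of $G$ and the $a_i$ satisfies
\begin{equation}\label{eq:good}
\sum_{f\in\RR(G)\setminus\{0\}}z^{\wt(\mathbf c(f))}\leq q^{-\varepsilon n}z^{\delta M}.
\end{equation}
Every term is then smaller than $z^{\delta M}$, so $\wt(\mathbf c(f))>\delta M$ for all $f\neq0$.
In particular, $f\mapsto\mathbf c(f)$ is injective.
The code has dimension at least $Rn$ and minimum distance greater than $\delta M$.
Letting $R$ tend to $B$ completes the proof.
\end{proof}

If $q=r^2$ with $r$ prime, the modular curves $X_0(\nu)$ of prime level $\nu\neq r$ have genus $\nu/12+O(1)$ and at least $(r-1)(\nu+1)/12$ rational points \cite{Iha81,TVZ82}.
Ratios of consecutive primes tend to one, so every large $n$ has a suitable curve for $A=r-1$.
For these $q$, including $9$ and $25$, Theorems~\ref{thm:small} and~\ref{thm:all} hence also hold with $\liminf$ in the definition of $R_q$.

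Finally, we return to the channels.
A $q$-ary symmetric channel with crossover probability $\rho$ has Bhattacharyya parameter
\[
2\sqrt{\frac{\rho(1-\rho)}{q-1}}+\frac{q-2}{q-1}\rho .
\]
This takes every value in $(0,1)$ as $\rho$ ranges over $(0,1-1/q)$.
Suppose that the $\ell$-th channel has parameter $\zeta^{\lambda_\ell}$.
Gallager's expurgated exponent \cite{Gal65}, for uniform inputs and in base $q$, is then
\[
E_{\textnormal{ex}}(R)=\sup_{s\geq1}s\bigg(1-R-\sum_\ell\alpha_\ell\log_q\big(1+(q-1)\zeta^{\lambda_\ell/s}\big)\bigg).
\]
For a single channel, the error probability of algebraic geometry codes was studied through their weight spectra in \cite{KTV92}.
The same approach gives the following.

\begin{theorem}\label{thm:exponent}
Suppose that \eqref{eq:criterion} holds at $z$ for some layout and some $0<A\leq A(q)$.
Let $R=\RGV(\delta(z))$, and let the channels have Bhattacharyya parameters $\zeta^{\lambda_\ell}$ with $0<\zeta\leq z$.
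Then there are $\varepsilon'>0$ and, for infinitely many $n$, linear codes of dimension at least $Rn$ whose maximum-likelihood error probability is at most
\[
q^{-n(E_{\textnormal{ex}}(R)+\varepsilon')}.
\]
In particular, this applies to $q=9$, five equal blocks, $\bm\lambda=(1,2,3,4,5)$, and $z=1/4$, where $R\approx0.618$.
\end{theorem}
\begin{proof}
Let $\delta=\delta(z)$.
By Theorem~\ref{thm:criterion}, $R<B(\delta,z,\mu)$ for some $\mu$.
The preceding proof then supplies codes of dimension at least $Rn$ that satisfy \eqref{eq:good}.
Write $\zeta=z^a$ with $a\geq1$.
By the union and Bhattacharyya bounds, their error probability is at most
\[
\sum_{\mathbf c\in\mathcal C\setminus\{\mathbf0\}}\zeta^{\wt(\mathbf c)}\leq\Big(\sum_{\mathbf c\in\mathcal C\setminus\{\mathbf0\}}z^{\wt(\mathbf c)}\Big)^a\leq q^{-\varepsilon n}\zeta^{\delta M}.
\]
On the other hand, \eqref{eq:gv} with $\zeta^{1/s}$ in place of $z$ shows that $E_{\textnormal{ex}}(R)\leq\bar\lambda\delta\log_q(1/\zeta)$.
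Since $M=\bar\lambda n+O(1)$, we may take $\varepsilon'=\varepsilon/2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Differences in reliability between parallel channels can be exploited algebraically.
For suitable scaling factors and relative distances, linear codes beat the weighted-Hamming GV bound over every non-prime field of size $q\geq9$ other than $27$.
For square $q\geq256$, every choice of factors and block proportions has an interval of such distances.

Our proofs establish existence and do not provide an efficient decoder.
They do not lower the field size needed in the ordinary Hamming metric.
We also did not reach prime fields or $q\in\{4,8,27\}$; in particular, the binary case remains open.
Another open question is whether Theorem~\ref{thm:all} holds for all squares $q\geq49$.

\end{document}
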